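# Sequential convexification of arbitrary disjunctive programs with one additional variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas proved that the convex hull of a bounded facial disjunctive program with $n$ disjunctions can be generated in $n$ steps, each treating a single disjunction. We remove the facial hypothesis. For any linear disjunctive program in conjunctive normal form, $n$ steps suffice if one continuous variable is added and each term of a disjunction shifts this variable by an affine function. The same holds for mixed integer programs with $n$ general integer variables. For bounded programs all the sets generated are polyhedra, and in the facial case Balas's theorem is recovered.

The shift is essential. Procedures that only intersect with valid two-term disjunctions and take convex hulls need $\Omega(n)$ additional variables in the worst case, however many steps they take, provided their new constraints avoid those original variables that are absent from the disjunctions.

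We also show that if the disjunctions of a bounded program contain $N$ distinct inequalities of rank $d$, then $O(d^2\log(eN/d))$ rounds of lift-and-project on its standard 0–1 formulation give the hull, whatever the value of $n$. A family of examples attains this bound within a factor $O(\log d)$.

*Keywords:* Sequential convexification; Nonfacial disjunctive programs; Lift-and-project; Centerpoints

## 1. Introduction: Sequential convexification

Sequential convexification is the construction of the convex hull of a disjunctive program by imposing one disjunction, taking the convex hull, and passing to the next disjunction. It replaces one disjunction with exponentially many terms by a short sequence of small ones. Balas [2, Theorem 5.3 and Corollary 5.3.1] proved that the construction is exact for bounded facial programs. These include mixed 0–1 programs, but not programs with general integer variables.

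Several authors have examined the nonfacial case. Balas, Tama and Tind [3] gave a necessary and sufficient condition for the unmodified procedure to be exact. For bounded mixed integer programs, repeated convexification converges to the hull in the limit [13]. An example of Cook, Kannan and Schrijver [7] shows that it need not terminate, even if all split disjunctions are used. Finiteness can be restored by disjunctions with a growing number of terms [6, 10]. It can also be restored by making the program facial through binary variables [1, 9], and the usual reformulations of this kind spend at least one new variable on each disjunction.

In Section 2 we show that one new variable is enough for all the disjunctions together. The number of steps, and the number of terms in each step, are those of the facial case. The step is modified: each term translates the new variable by an affine function before the hull is taken.

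Section 3 shows that such a modification is necessary. For unmodified two-term steps, in a model specified there, we obtain lower and upper bounds of the same order on the number of new variables. This number can be linear in the number of disjunctions, even when the disjunctions express the integrality of variables with three values.

Section 4 concerns rounds, in which all the hulls for single disjunctions are formed and intersected. Balas's theorem bounds the number of rounds for a 0–1 formulation by the number of disjunctions. We give a bound that is quadratic in the rank of the disjunctive inequalities and logarithmic in their number, together with lower bounds.

Several of our tools are borrowed. Merging nonconvex constraints into one difference of convex functions, at the cost of one variable, is a standard device of global optimization; see Tuy [15]. Passing to the convex envelope of a function before a convex function is subtracted from it underlies Toland's duality [14]. Kaibel and Pashkovich [11] build polytopes through successive hulls of affine images. The argument of Section 3 is a quantitative version, for arbitrary liftings, of the obstruction to finite split rank found by Basu, Cornuéjols and Margot [4]. Section 4 uses centerpoints as in the oracle algorithms of Basu and Oertel [5], and passes from branching depth to rounds as Cornuéjols and Dubey [8] do.

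Let $F_0\subseteq R^p$ be the set defined by the linear constraints. The logical constraints are taken in conjunctive normal form:

$$
F=F_0\cap D_1\cap\dots\cap D_n,\qquad D_j=\Big\{x\ \Big|\ \bigvee_{i\in Q_j}\big(g_i(x)\ge0\big)\Big\}. \tag{1}
$$

Here $g_i(x)=\gamma^ix-\gamma_{i0}$, and the index sets $Q_j$ are finite, nonempty and disjoint. The program is *facial* if every set $\{x\in F_0\mid g_i(x)\ge0\}$ is a face of $F_0$. Balas's theorem states that if $F_0$ is a polytope and the program is facial, then the recursion

$$
P_0=F_0,\qquad P_j=\operatorname{conv}(P_{j-1}\cap D_j) \tag{2}
$$

ends with $P_n=\operatorname{conv}F$.

We write $N$ for the number of distinct inequalities $g_i\ge0$, and $d\ge1$ for the rank of the vectors $\gamma^i$. The *pattern* of $x$ is the set $\{i\mid g_i(x)\ge0\}$. The number of patterns is at most

$$
\sum_{k=0}^d\binom Nk\le(eN/d)^d. \tag{3}
$$

Indeed, choose one point for each pattern and relax all the inequalities slightly. The chosen points then lie in distinct cells of an arrangement of at most $N$ hyperplanes of rank $d$, and the usual bound on the number of cells [12, Section 6.1] applies.

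## 2. The convex hull of an arbitrary disjunctive program in $n$ steps

Associate with the disjunctions (1) the functions and sets

$$
\varphi_j(x)=\max\Big\{0,\ \max_{i\in Q_j}g_i(x)\Big\},\qquad C_i=\{x\mid g_i(x)\ge0\}. \tag{4}
$$

They have the following properties.

(a) $\varphi_j$ is convex, and for $i\in Q_j$ the function $g_i$ is affine and satisfies $g_i\le\varphi_j$ on $F_0$.

(b) A point $x\in F_0$ belongs to $D_j$ if and only if $g_i(x)=\varphi_j(x)$ for some $i\in Q_j$.

(c) If $x\in F_0$, $i\in Q_j$ and $g_i(x)=\varphi_j(x)$, then $x\in C_i$.

Our main theorem uses only these properties, and we will later apply it to data other than (4).

Let $z$ be a new scalar variable, and put $T_i(x,z)=(x,\,z-g_i(x))$. For $K\subseteq R^{p+1}$ define

$$
\Gamma_j(K)=\operatorname{conv}\bigcup_{i\in Q_j}T_i\big(K\cap(C_i\times R)\big).
$$

This is the convex hull of a single disjunction with $|Q_j|$ terms. We replace (2) by

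$$
K_0=\Big\{(x,z)\ \Big|\ x\in F_0,\ z\ge\sum_{j=1}^n\varphi_j(x)\Big\},\qquad K_j=\Gamma_j(K_{j-1}). \tag{5}
$$

**Theorem 2.1.** *Let $F_0$ be convex, and let* (a)–(c) *hold. For any numbering of the disjunctions, $z\ge0$ is valid for $K_n$, and*

$$
\operatorname{conv}F=\{x\mid (x,0)\in K_n\}.
$$

*If moreover $F_0$ is a polytope, the $\varphi_j$ are piecewise linear on $F_0$, and the $C_i$ are polyhedra, then every $K_j$ is a polyhedron.*

**Proof.** (i) Let $x\in F$. We claim that

$$
\Big(x,\ \sum_{j>k}\varphi_j(x)\Big)\in K_k,\qquad k=0,\dots,n.
$$

This is true for $k=0$. Suppose it is true for $k-1$. By (b) there is $i\in Q_k$ with $g_i(x)=\varphi_k(x)$, and by (c) we have $x\in C_i$. Applying $T_i$ gives the claim for $k$. Thus $(x,0)\in K_n$. Since $K_n$ is convex, it contains $\operatorname{conv}F\times\{0\}$.

(ii) Define $L_0=K_0$ and $L_k=\bigcup_{i\in Q_k}T_i(L_{k-1})$. Affine maps commute with convex hulls. Hence, if $K_{k-1}\subseteq\operatorname{conv}L_{k-1}$, then

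$$
K_k\subseteq\operatorname{conv}\bigcup_{i\in Q_k}T_i(\operatorname{conv}L_{k-1})=\operatorname{conv}L_k.
$$

It follows that $K_n\subseteq\operatorname{conv}L_n$.

If $(x,z)\in L_n$, then $x\in F_0$, and there are $i_j\in Q_j$, $j=1,\dots,n$, such that

$$
z\ge\sum_{j=1}^n\big(\varphi_j(x)-g_{i_j}(x)\big).
$$

By (a) every summand is nonnegative, so $z\ge0$. If $z=0$, every summand vanishes, and $x\in F$ by (b). Therefore $z\ge0$ on $K_n$, and a point of $K_n$ with $z=0$ is a convex combination of points of $F\times\{0\}$.

(iii) Under the additional assumptions, $K_0$ is the sum of a polytope and the ray $\{0\}\times R_+$. Sets of this form, with the empty polytope allowed, keep the form under intersection with $C_i\times R$ and under $T_i$. The convex hull of finitely many of them is again of this form. □

**Remark 2.1.1.** Theorem 2.1 contains Balas's theorem. Let the program be facial, and discard any disjunction with a term that holds on all of $F_0$. No remaining $g_i$ is positive at a point of $F_0$, since otherwise the face it defines would contain a relatively open subset of $F_0$. With the data (4), we then have $\varphi_j=0$ on $F_0$ and $g_i=0$ on $F_0\cap C_i$. Hence $K_j=P_j\times R_+$ for all $j$.

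A general integer variable can be treated in one step, whatever its range. Let $\psi$ be the piecewise linear function that interpolates $t^2$ at the integers.

**Corollary 2.1.1.** *Let $F_0$ be a polytope and $F=\{x\in F_0\mid x_1,\dots,x_n\text{ integer}\}$. Put*

$$
K_0=\Big\{(x,z)\ \Big|\ x\in F_0,\ z\ge\sum_{j=1}^n\psi(x_j)\Big\},
$$

$$
K_j=\operatorname{conv}\bigcup_{k\ \mathrm{integer}}\{(x,z-k^2)\mid (x,z)\in K_{j-1},\ x_j=k\}.
$$

*Then every $K_j$ is a polyhedron, and $\operatorname{conv}F=\{x\mid(x,0)\in K_n\}$.*

**Proof.** For integer $k$ we have $\psi(t)\ge t^2\ge2kt-k^2$, and the outer members are equal if and only if $t=k$. Take $\varphi_j(x)=\psi(x_j)$. For each integer $k$ in a bounded interval containing the range of $x_j$, take the affine function $2kx_j-k^2$ and the set $\{x\mid x_j=k\}$. On this set the function equals $k^2$. Properties (a)–(c) hold, and Theorem 2.1 applies. □

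With a second new variable, the steps can be given two terms each. Their number is then the number of variables that a binary expansion would introduce.

**Corollary 2.1.2.** *Suppose, in addition, that $0\le x_j\le2^{m_j}-1$ on $F_0$, where the $m_j$ are positive integers. Then $\operatorname{conv}F$ can be generated with two additional variables in $\sum_jm_j$ steps, each taking the convex hull of a polyhedron and one affine image of it. The second variable is reset to zero after each $x_j$ has been treated.*

**Proof.** Call the second variable $v$. To treat $x_j$, start from $K=K_{j-1}\times\{0\}$. For $s=0,\dots,m_j-1$, replace $K$ by $\operatorname{conv}(K\cup R_s(K))$, where

$$
R_s(x,z,v)=\big(x,\ z-2^{s+1}(x_j-v)+4^s,\ v+2^s\big).
$$

The map $R_s$ takes $(x,\,z-2kx_j+k^2,\,k)$ to the same expression with $k+2^s$ in place of $k$. After these steps and the resetting of $v$, we therefore have $K_j\times\{0\}$, where

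$$
K_j=\operatorname{conv}\bigcup_{k=0}^{2^{m_j}-1}\{(x,\,z-2kx_j+k^2)\mid(x,z)\in K_{j-1}\}.
$$

This is the recursion (5) for the functions of the preceding proof, with every $C_i$ equal to $R^p$. Theorem 2.1 applies. □

We illustrate Corollary 2.1.1 on a version of the example in [7]:

$$
0\le y\le\min\{x_1,\ x_2,\ 2-x_1-x_2\},\qquad x_1,x_2\text{ integer}. \tag{6}
$$

The valid inequality $y\le0$ cannot be derived by finitely many rounds of split cuts. On $[0,2]$ we have $\psi(t)=\max\{t,3t-2\}$. In the first step, each shifted term satisfies $z\ge\psi(x_2)$. The terms $x_1=0$ and $x_1=2$ force $y=0$, and the term $x_1=1$ forces $y\le1-x_2$. Hence

$$
z\ge x_2,\qquad z\ge3x_2-2+2y,\qquad y\le x_2
$$

are valid for $K_1$. In the second step, each of the terms $x_2=0,1,2$ gives $z\ge2y$ after its shift. Setting $z=0$ yields $y\le0$.

We next describe the valid inequalities produced by one step, for the data (4).

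**Theorem 2.2.** *Let $K=\{(x,z)\mid Ax+bz\ge a_0\}$, and let $Q_j^*$ be the set of $i\in Q_j$ such that $K$ meets $C_i\times R$. The inequality $\alpha x+\beta z\ge\alpha_0$ is valid for $\Gamma_j(K)$ if and only if, for each $i\in Q_j^*$, there are $u^i\ge0$ and $\sigma_i\ge\beta$ with*

$$
\alpha=u^iA+\sigma_i\gamma^i,\qquad \beta=u^ib,\qquad \alpha_0\le u^ia_0+\sigma_i\gamma_{i0}.
$$

**Proof.** The inequality holds on the shifted term $i$ if and only if

$$
(\alpha-\beta\gamma^i)x+\beta z\ge\alpha_0-\beta\gamma_{i0}
$$

is implied by the consistent system $Ax+bz\ge a_0$, $\gamma^ix\ge\gamma_{i0}$. Apply Farkas' lemma, writing $\sigma_i-\beta$ for the multiplier of the last inequality. □

The corresponding system for an unmodified step [2, Theorem 3.1] has $\sigma_i\ge0$ where ours has $\sigma_i\ge\beta$. For a bounded program the procedure is thus as follows.

0. Form $K_0$.
1. For $j=1,\dots,n$, generate the inequalities of Theorem 2.2 from disjunction $j$, and let them *replace* the current system.
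2. Set $z=0$.

The polyhedron $K_0$ depends on all the disjunctions, so they must be known in advance. It may have exponentially many facets, although separation over it requires only the constraints of $F_0$ and the values of the $g_i$. As in the facial case, no polynomial bound on the number of inequalities is claimed.

## 3. The number of variables required by unmodified steps

We now ask whether a better choice of new variables would make the shifts unnecessary. We allow any lifting, any valid disjunctions with a given number of terms, and any finite number of steps. We require only that the new constraints do not involve original variables which are absent from the disjunctions. The usual binary expansions meet this requirement, and so does (5).

In this section $x\in R^d$ denotes the variables that occur in the disjunctions, and $y$ is one further variable. Let $\Pi\subseteq R^d$ be a polytope, and let $X$ be the set of its points that satisfy the disjunctions.

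A *$q$-term scheme with $c$ additional variables*, where $q\ge2$, consists of a convex set $B\subseteq R^{d+c}$ and a nonempty, possibly infinite, family $\mathcal E$ of subsets of $R^{d+c}$. Each member of $\mathcal E$ is a union of at most $q$ convex sets. Each $x\in X$ must have a lifting $x'=(x,w)$ that lies in $B$ and in every member of $\mathcal E$.

Given a polytope $F_0\subseteq\Pi\times R$, put

$$
M_0=\{(x,w,y)\mid(x,y)\in F_0,\ (x,w)\in B\},\qquad
M_t=\bigcap_{E\in\mathcal E}\operatorname{conv}\big(M_{t-1}\cap(E\times R)\big).
$$

The scheme *terminates* on $F_0$ if some $M_t$ projects onto $\operatorname{conv}F$. Any $t$ steps of type (2) with members of $\mathcal E$ produce a superset of $M_t$, so our lower bounds apply to such steps as well. They also apply, with $q=2$, to split cuts in the lifted space.

The first lemma is a standard ingredient of lower bounds on rank.

**Lemma 3.1.** *Let $U$ be finite. Let a convex set $M$ contain $U\times\{0\}$ and a point $(u,y)$ with $u\in\operatorname{conv}U$ and $y>0$. If $u_0$ is in the relative interior of $\operatorname{conv}U$, then $(u_0,\eta)\in M$ for all sufficiently small $\eta>0$.*

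**Proof.** Write $u_0=\varepsilon u+(1-\varepsilon)u_1$, with $u_1\in\operatorname{conv}U$ and $0<\varepsilon<1$. Then $M$ contains both $(u_0,\varepsilon y)$ and $(u_0,0)$. □

In all our examples $X$ is finite and

$$
F_0=\{(x,y)\mid x\in\Pi,\ 0\le y\le h(x)\}, \tag{7}
$$

where $h$ is concave, piecewise linear, nonnegative on $\Pi$, and zero on $X$. Thus $F=X\times\{0\}$. Call a nonempty set $A\subseteq X$ *flat* if $h=0$ on $\operatorname{conv}A$. We write $\dim A$ for its affine dimension.

**Lemma 3.2.** *Give the points of $X$ positive weights, and let $\omega(A)$ be the total weight of $A$. Suppose that $\omega(A)\le Wq^{\dim A}$ for every flat set $A$. If a $q$-term scheme with $c$ additional variables terminates on* (7), *then $\omega(X)\le Wq^{d+c}$.*

**Proof.** Assume that $\omega(X)>Wq^{d+c}$. Fix a lifting $x'$ of each $x\in X$, and write $A'=\{x'\mid x\in A\}$. For a nonempty face $G$ of $\operatorname{conv}X'$, put $X_G=\{x\in X\mid x'\in G\}$. Choose $G$ minimal under inclusion subject to

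$$
\omega(X_G)>Wq^{\dim G}.
$$

Such a face exists, since $\operatorname{conv}X'$ itself qualifies.

Every $M_t$ contains $G\times\{0\}$. We show that it also contains a point $(u,y)$ with $u\in G$ and $y>0$, so that the scheme does not terminate.

Since $\dim X_G\le\dim G$, the set $X_G$ is not flat. Take a convex combination of its points at which $h$ is positive. The same combination of their liftings lies in $G\cap B$, which proves the assertion for $t=0$.

Assume the assertion for $t-1$. Call $A\subseteq X_G$ *central* if $\operatorname{conv}A'$ meets the relative interior of $G$. For each central $A$, choose a point $u_A$ in this intersection. By Lemma 3.1 there is $y_A>0$ with $(u_A,y_A)\in M_{t-1}$.

Let $E\in\mathcal E$ be the union of the convex sets $E_1,\dots,E_q$. The sets $\{x\in X_G\mid x'\in E_l\}$ cover $X_G$. Hence one of them, say $A$, has weight greater than $Wq^{\dim G-1}$. By the minimality of $G$, no proper face of $G$ contains $A'$. The barycenter of $A'$ is therefore in the relative interior of $G$, and $A$ is central. Since $u_A\in\operatorname{conv}A'\subseteq E$,

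$$
\operatorname{conv}\big(M_{t-1}\cap(E\times R)\big)\supseteq
\operatorname{conv}\big((G\times\{0\})\cup\{(u_A,y_A)\}\big).
$$

Only finitely many sets occur on the right as $E$ varies. By Lemma 3.1 they have a common point $(u_0,\eta)$ with $u_0\in G$ and $\eta>0$. This point belongs to $M_t$. □

**Theorem 3.1.** *Let $r\ge1$ and $d=2r$.*

(i) *There is a bounded mixed integer program with $d$ integer variables taking values in $\{0,1,2\}$, and one continuous variable, on which every terminating two-term scheme has*

$$
c\ge r\log_2(9/8)>d/12.
$$

(ii) *For every $m\ge4$ there is a bounded program* (1) *in $d+1$ variables, with $n=rm$ two-term disjunctions in $d$ of them, on which every terminating $q$-term scheme has*

$$
c\ge r(\log_qm-2).
$$

**Proof.** In both cases $\Pi=\Pi_0^r$ for a polygon $\Pi_0$, and $h(x^1,\dots,x^r)=\sum_kh_0(x^k)$.

(i) Let $\Pi_0$ have the vertices $(0,0),(2,0),(0,2)$, and let $h_0$ be the minimum in (6). The integer points of $\Pi_0$ are its vertices and the midpoints of its edges. Give the former weight 1 and the latter weight 2. Give the points of $X$ the product weights, so that $\omega(X)=9^r$.

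The function $h_0$ vanishes only on the boundary of $\Pi_0$. Hence a flat set $A$ lies in a product of edges, whose integer points we identify affinely with $\{0,1,2\}^r$. If $\dim A=s$, some $s$ of these $r$ coordinates determine the others on $A$. An edge has total weight 4, and a point of it has weight at most 2. Thus

$$
\omega(A)\le4^s2^{r-s}=2^r2^{\dim A}.
$$

Lemma 3.2, with $W=2^r$, gives $9^r\le2^{3r+c}$.

(ii) Let $\Pi_0$ be a regular $m$-gon inscribed in the unit circle. For consecutive vertices $v,v^+$, consider the open angle with apex $-\varepsilon(v+v^+)$ whose sides pass through $v$ and $v^+$. It contains every point of the triangle $\operatorname{conv}\{0,v,v^+\}$ except $v$ and $v^+$. For small $\varepsilon>0$ it contains no vertex of $\Pi_0$.

The complement of this angle is a two-term disjunction. Imposing all $m$ of these disjunctions in each factor gives $X=\operatorname{vert}\Pi$, so $|X|=m^r$.

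Let $h_0(u)=\min_v(1-v\cdot u)$, the minimum being over the vertices of $\Pi_0$. On $\Pi_0$ this function is nonnegative and vanishes only at the vertices. The flat sets are therefore single points. Lemma 3.2, with unit weights and $W=1$, gives $m^r\le q^{2r+c}$. □

For $q=2$ and $m=8$, part (ii) requires $n/8$ additional variables, whereas Theorem 2.1 uses one. For $r=1$ and $m>q^2$, it shows that no $q$-term scheme terminates in the original space.

**Remark 3.1.1.** For $q=2$ and $m\ge8$, the bound in (ii) equals $(d/2)\log_2(n/(2d))$, and its order is best possible. Consider any $n\ge d/2$ two-term disjunctions in $R^d$. For each pattern occurring in $X$, choose one satisfied term from each disjunction, and intersect these terms with $\Pi$. By (3), this expresses $X$ as a union of at most $(2en/d)^d$ polytopes $X_l$.

Assign them distinct vectors $w^l\in\{0,1\}^c$, where $c=\lceil d\log_2(2en/d)\rceil$. Take $B=\operatorname{conv}\bigcup_l(X_l\times\{w^l\})$ and the disjunctions $w_s=0\vee w_s=1$. The points of $B$ with $w\in\{0,1\}^c$ project onto $X$, and the disjunctions are facial. By Balas's theorem this scheme terminates on every $F_0$.

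## 4. The number of rounds and the rank of the disjunctions

We return to the general program (1), with $F_0$ a nonempty polytope. Choose $\mu\ge0$ such that all $g_i\ge-\mu$ on $F_0$. The relaxation of the standard 0–1 formulation is

$$
G_0=\Big\{(x,\lambda)\ \Big|\ x\in F_0,\ \ \lambda\ge0,\ \ \sum_{i\in Q_j}\lambda_i=1\ \ \forall j,\ \ g_i(x)\ge-\mu(1-\lambda_i)\ \ \forall i\Big\}.
$$

A *round* replaces $G_{t-1}$ by

$$
G_t=\bigcap_{j=1}^n\operatorname{conv}\bigcup_{i\in Q_j}\{(x,\lambda)\in G_{t-1}\mid\lambda_i=1\}.
$$

The disjunctions $\bigvee_{i\in Q_j}(\lambda_i=1)$ are facial. By Balas's theorem, $G_t$ therefore projects onto $\operatorname{conv}F$ for $t\ge n$. We will show that $n$ can be replaced by

$$
t^*=\lfloor d(d+1)\ln(eN/d)\rfloor+1.
$$

This number does not depend on the constraints of $F_0$, or on the variables that are absent from the disjunctions.

We use the centerpoint theorem [12, Section 1.4]: for every finite nonempty $Y\subseteq R^d$ there is a point such that each closed halfspace containing it contains at least $|Y|/(d+1)$ points of $Y$. By separation, this point lies in $\operatorname{conv}Y$.

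**Lemma 4.1.** *Let $Z\subseteq F_0$ be convex and disjoint from $F$. Let $Y\subseteq Z$ be a nonempty set of points with distinct patterns. Then there is a disjunction each of whose terms is satisfied by at most $d|Y|/(d+1)$ points of $Y$.*

**Proof.** All the $g_i$ factor through one linear map $\pi$ onto $R^d$, and $\pi$ is injective on $Y$. Write a centerpoint of $\pi(Y)$ as $\pi(\bar x)$, with $\bar x\in\operatorname{conv}Y\subseteq Z$. Since $\bar x\in F_0\setminus F$, there is $j$ with $g_i(\bar x)<0$ for all $i\in Q_j$. For each such $i$, at least $|Y|/(d+1)$ points $x\in Y$ satisfy $g_i(x)\le g_i(\bar x)<0$. □

**Theorem 4.1.** *For every bounded program* (1) *and every $t\ge\min\{n,t^*\}$, the projection of $G_t$ is $\operatorname{conv}F$.*

**Proof.** The points of $G_0$ with $\lambda$ a 0–1 vector survive all rounds, and they project onto $F$. Since $\operatorname{conv}F$ is a polytope, possibly empty, it remains to show that every inequality $\alpha x\ge\alpha_0$ valid for $F$ is valid for $G_{t^*}$.

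Let $Z=\{x\in F_0\mid\alpha x<\alpha_0\}$. Form $Y\subseteq Z$ by choosing one point for each pattern that occurs in $Z$. For a set $I$ of terms, let $Y(I)$ consist of the points of $Y$ that satisfy all of them. We prove by induction on $t$ that

$$
|Y(I)|<(1+1/d)^t\ \Longrightarrow\ \alpha x\ge\alpha_0\text{ on }\{(x,\lambda)\in G_t\mid\lambda_i=1,\ i\in I\}. \tag{8}
$$

Suppose first that $Y(I)$ is empty, as it must be when $t=0$. A point of the set on the right satisfies the terms of $I$. If its $x$-component were in $Z$, the point of $Y$ with the same pattern would belong to $Y(I)$. Hence (8) holds.

Otherwise, apply Lemma 4.1 to $Y(I)$, and let $j$ be the resulting disjunction. Then

$$
|Y(I\cup\{i\})|<(1+1/d)^{t-1},\qquad i\in Q_j.
$$

A point of the set in (8) is a convex combination, with positive coefficients, of points of $G_{t-1}$ each having $\lambda_i=1$ for some $i\in Q_j$. All components of $\lambda$ are at most 1 on $G_{t-1}$, so these points also have $\lambda_l=1$ for $l\in I$. By the induction hypothesis they satisfy $\alpha x\ge\alpha_0$. This proves (8).

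Finally, by (3),

$$
|Y|\le(eN/d)^d<e^{t^*/(d+1)}\le(1+1/d)^{t^*}.
$$

Apply (8) with $I=\emptyset$. □

The same number of stages suffices with only one additional variable, if several polyhedra are kept at each stage. Use the data (4). For a list $J$ of disjunctions, with repetitions allowed, put

$$
K^0(J)=\Big\{(x,z)\ \Big|\ x\in F_0,\ z\ge\sum_{j\in J}\varphi_j(x)\Big\},\qquad
K^t(J)=\bigcap_{j=1}^n\Gamma_j\big(K^{t-1}(J,j)\big),
$$

where $(J,j)$ is $J$ with $j$ appended.

**Corollary 4.1.1.** *If $F_0$ is a polytope and $t\ge t^*$, then $\operatorname{conv}F=\{x\mid(x,0)\in K^t(\emptyset)\}$.*

**Proof.** As in part (i) of the proof of Theorem 2.1, induction shows that $K^t(J)$ contains $(x,\sum_{j\in J}\varphi_j(x))$ for all $x\in F$. This gives one inclusion.

Let $I$ be a list containing one term from each entry of $J$, and put $\ell_I(x,z)=z-\sum_{i\in I}g_i(x)$. On $K^0(J)$ we have $\ell_I\ge0$, with equality only if $x$ satisfies the terms of $I$. Since $\ell_I\circ T_i=\ell_{(I,i)}$, both facts extend by induction to $K^t(J)$.

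It follows that, for $t\ge1$ and any $j$, a point of $K^t(J)$ with $\ell_I=0$ is a convex combination of points $T_i(x^i,z^i)$, $i\in Q_j$, where

$$
(x^i,z^i)\in K^{t-1}(J,j),\qquad \ell_{(I,i)}(x^i,z^i)=0.
$$

The maps $T_i$ leave $x$ unchanged. The proof of (8) therefore applies to the sets $\{(x,z)\in K^t(J)\mid\ell_I(x,z)=0\}$. For empty lists it gives the other inclusion. □

We turn to lower bounds on the number of rounds. We again use programs of the form (7), now with $h$ positive at the midpoint of any two distinct points of $X$. Points of $G_t$ are written $(x,\lambda,y)$.

**Lemma 4.2.** *Let $\mathcal A_0,\mathcal A_1,\dots$ be families of subsets of $X$ such that*

(i) *every member of $\mathcal A_0$ has at least two points;*

(ii) *if $t\ge1$ and $A\in\mathcal A_t$, then every disjunction has a term $i$ for which $\{x\in A\mid g_i(x)\ge0\}$ contains a member of $\mathcal A_{t-1}$.*

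*If $\mathcal A_t\ne\emptyset$, then $G_t$ contains a point with $y>0$, and so does not project onto $\operatorname{conv}F$.*

**Proof.** Let $I$ contain at most one term from each disjunction, and let $X(I)$ be the set of points of $X$ satisfying these terms. Let $U(I)$ consist of the pairs $(x,\lambda)$, with $x\in X(I)$, in which the 0–1 vector $\lambda$ selects one term satisfied by $x$ from each disjunction, and selects every term of $I$. Every $x\in X(I)$ occurs in such a pair, and $U(I)\times\{0\}\subseteq G_t$ for all $t$.

We show that if $X(I)$ contains a member of $\mathcal A_t$, then $G_t$ has a point with $y>0$ over $\operatorname{conv}U(I)$. For $t=0$, take the midpoint of two pairs in $U(I)$ with different $x$, and set $y=h(x)$ there.

Let $t\ge1$, and fix $j$. By (ii) there is a set $I_j\supseteq I$ of the same kind that contains a term $i\in Q_j$, and for which $X(I_j)$ contains a member of $\mathcal A_{t-1}$. If $I$ already meets $Q_j$, we may take $I_j=I$. By induction, $G_{t-1}$ has a point with $y>0$ over $\operatorname{conv}U(I_j)\subseteq\operatorname{conv}U(I)$. This point has $\lambda_i=1$.

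Thus the $j$th hull in the definition of $G_t$ contains this point, as well as $U(I)\times\{0\}$. By Lemma 3.1, the $n$ hulls have a common point with $y>0$ over the barycenter of $U(I)$. This completes the induction, and the lemma is the case $I=\emptyset$. □

**Theorem 4.2.** (i) *The program of Theorem* 3.1(ii), *with $n$ two-term disjunctions of rank $d$, requires at least $(d/2)\log_2(2n/d)$ rounds.*

(ii) *For all integers $a\ge2$ and $k\ge1$ there is a bounded program* (1) *with*

$$
a\le d\le2a,\qquad N\le a(ak+1)(ea)^k,
$$

*that requires at least $ka(a-1)/2$ rounds.*

**Proof.** (i) Let $\mathcal A_t$ consist of the subsets of $X$ with more than $2^t$ points. The two terms of each disjunction cover $X$, so Lemma 4.2 applies whenever $2^t<m^r$. Here $r=d/2$ and $m=2n/d$.

(ii) Put $L=ak$. Consider the words $s\in\{1,\dots,a\}^L$ in which every letter occurs exactly $k$ times. Associate with $s$ the point $(\xi,\eta)\in R^{2a}$ given by

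$$
\xi_b=\sum_{l:\,s_l=b}a^{-l},\qquad \eta_b=\xi_b^2,\qquad b=1,\dots,a.
$$

Different words give different vectors $\xi$. Let $X$ be the set of these points, and let $\Pi=\operatorname{conv}X$.

Put $\tau_l=\sum_{l<l'\le L}a^{-l'}$, so that $(a-1)\tau_l<a^{-l}$. Let $\Sigma$ be the set of sums of at most $k$ distinct numbers among $a^{-1},\dots,a^{-L}$. Then $|\Sigma|\le(eL/k)^k=(ea)^k$. The terms of our disjunctions will be drawn from the inequalities

$$
\xi_b\le\sigma+\tau_l,\qquad \eta_b\le2\sigma\xi_b-\sigma^2
\qquad(1\le b\le a,\ \ 1\le l\le L,\ \ \sigma\in\Sigma). \tag{9}
$$

Their number is at most $a(L+1)(ea)^k$. For each $u\in\Pi\setminus X$, form the disjunction of all inequalities (9) that $u$ violates. Only finitely many different disjunctions arise.

We check that the feasible points of $\Pi$ are exactly those of $X$. Each $u\in\Pi\setminus X$ violates its own disjunction. For $v\in X$, put

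$$
h_v(\xi,\eta)=\sum_b\big(\eta_b-2\xi_b(v)\xi_b+\xi_b(v)^2\big).
$$

This affine function equals $\|\xi-\xi(v)\|^2$ on $X$, so it is positive on $\Pi\setminus\{v\}$. Hence each $u\in\Pi\setminus X$ violates an inequality of the second kind in (9) that $v$ satisfies. Thus $v$ satisfies every disjunction.

We use (7) with $h=\min_{v\in X}h_v$, which is positive on $\Pi\setminus X$. The functions $h_v$ show that the points of $X$ are vertices of $\Pi$, so $h$ is positive at their midpoints. Clearly $d\le2a$. The inequality $\xi_b\le\tau_1$ is violated near any point of $X$ whose word begins with $b$, and hence occurs as a term. Therefore $d\ge a$.

It remains to define the families $\mathcal A_t$. A *state* $(\pi,R)$ consists of an initial segment $\pi$ of one of our words, of length $l-1<L$, and a nonempty set $R$ of available letters. A letter is *available* if it occurs fewer than $k$ times in $\pi$. The number of available letters is at least

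$$
a_l=\lceil(L-l+1)/k\rceil.
$$

Let $A(\pi,R)$ be the set of points whose words begin with $\pi$ and continue with a letter of $R$. Define the *value* of the state as

$$
|R|-1+\sum_{l<l'\le L}(a_{l'}-1).
$$

Let $\mathcal A_t$ consist of the sets $A(\pi,R)$ for states of value greater than $t$.

If a state has positive value and $|R|=1$, then $l<L$. We may append the letter of $R$ to $\pi$ and replace $R$ by the set of all letters then available. This preserves $A(\pi,R)$ and does not decrease the value. In checking the hypotheses of Lemma 4.2 we may therefore assume that $|R|\ge2$. Hypothesis (i) follows.

For hypothesis (ii), consider the disjunction belonging to $u=(\xi,\eta)$. Let $\sigma_b\in\Sigma$ be the sum of $a^{-l'}$ over the positions $l'$ of $\pi$ that carry the letter $b$. Since $\sum_b\xi_b=\tau_0$ on $\Pi$,

$$
\sum_b(\xi_b-\sigma_b)=a^{-l}+\tau_l>a\tau_l.
$$

So $u$ violates $\xi_b\le\sigma_b+\tau_l$ for some $b$, and this inequality is a term of the disjunction. It is satisfied by every word that begins with $\pi$ and has $s_l\ne b$. It therefore holds on $A(\pi,R\setminus\{b\})$, and the value of this state is smaller by at most one. This proves hypothesis (ii).

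The state with empty $\pi$ and $R=\{1,\dots,a\}$ has value

$$
\sum_{l=1}^L(a_l-1)=ka(a-1)/2.
$$

Lemma 4.2 now gives the result. □

For the programs in (ii) we have $t^*=O(a^2k\log a)$. On this family, Theorem 4.1 is thus sharp within a factor $O(\log d)$. These programs use many disjunctions with many terms. For $n$ two-term disjunctions of fixed even rank, Theorems 4.1 and 4.2(i) show that the worst-case number of rounds is $\Theta(\log n)$. When the rank grows, our two-term bounds differ by a factor of order $d$, and we leave this gap open.
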